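\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\Sym}{Sym}

\title{Efficiency Limit of Generic Multiple-Try Samplers\\ with Several Proposals and Correlated Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple-try methods spend many proposals on one transition. Yang and Liu speculated that independent trials do no better than a thinned Metropolis--Hastings chain of the same cost, and suggested over-dispersed trials as a remedy. We prove a quantitative form of this principle for \emph{generic} samplers, which remain exact under all small changes of the target and the proposals that preserve the Hastings ratios. Such a sampler may choose adaptively among finitely many proposals, draw correlated trials, grow trees of any depth, and be nonreversible. Its relaxation time is matched, within a factor of four, by a single-try Metropolis chain that is run on a reweighted target and randomly thinned. Each draw of $m$ trials is replaced by $O(ma)$ single tries. Here $a$ is the \emph{antithetic index}, which measures how nearly a function can cancel over a state and its trials. For single-trial proposals the linear dependence on $a$ is sharp, and $a\le4$ if the proposal is reversible and positive. As an application, generic samplers with isotropic Gaussian random-walk proposals of any step sizes need order $d\min(\kappa,d)$ draws per relaxation time on some $d$-dimensional Gaussian target of condition number $\kappa$. Random-walk Metropolis attains this order when $\kappa\le d$.
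\end{abstract}

\section{Introduction}

\subsection{Metropolis--Hastings method and its multiple-try variants}
Let $\pi$ be a target distribution and $Q$ a proposal kernel. The method of \citet{metropolis1953} and \citet{hastings1970} draws one trial $y\sim Q(x,\cdot)$ at the current state $x$ and accepts it with probability $\min\{1,r(x,y)\}$, where
\[
r(x,y)=\frac{\pi(\dd y)Q(y,\dd x)}{\pi(\dd x)Q(x,\dd y)}
\]
is the Hastings ratio. The Multiple-Try Metropolis (MTM) of \citet{liu2000} draws several trials, selects one, and restores detailed balance with further balancing trials. The trials may be correlated \citep{craiu2007}, come from different proposals \citep{casarin2013}, or be drawn one from another as stepping stones \citep{qin2001}. Each device makes an iteration more expensive, so it should be judged against a thinned single-try chain of comparable cost.

\subsection{Measures of efficiency}
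Let $A$ be a Markov kernel with a given invariant law. Its \emph{relaxation time} is
\[
\tau(A)=\Vert(I-A)^{-1}\Vert,
\]
where the operator acts on square-integrable functions of mean zero, and $\tau(A)=\infty$ if it is not invertible. For reversible chains this is the inverse spectral gap. For nonreversible chains it is the quantity studied by \citet{chatterjee2023}. If $\Vert A^n\Vert\le1/2$ on that space, then $\tau(A)\le2n$, so lower bounds on $\tau$ limit the speed of convergence in both cases. We also compare asymptotic variances. The cost of an iteration is its expected number of proposal draws.

\subsection{Comparison with thinned chains}
\citet{yang2023} found the exact convergence rate of the Multiple-Try Metropolis Independent sampler (MTM-IS) and proved that it never beats the thinned independence sampler. They speculated that independent trials are equally unhelpful in general MTM. They named over-dispersed trials and cheap partial trials as the sources of real gains, and left open a theory of these gains. \citet{bertholom2026} give further exact rates for independence proposals.

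\citet{pozza2024} proved that a reversible chain which draws $\ell$ trials and selects one has at most $\ell$ times the spectral gap of the Metropolis--Hastings chain whose proposal is the average marginal law of the trials. \citet{caprio2025} obtained a similar bound for MTM. These bounds say little once trials are drawn from earlier trials. The marginal law of a trial then contains all the work that led to it, and the comparison chain receives that work for free. The distinction matters, since suitable sequences of local moves can replace diffusive motion by ballistic motion \citep{diaconis2000}.

\subsection{Information bounds and the present work}
In this paper we bound the gain from any arrangement of trials. We assume that the sampler is \emph{generic}, that is, its validity rests on the Hastings ratios alone. This holds whenever balance is verified on the tree of trials, as it is for MTM. To each proposal we attach an antithetic index $a\in[1,\infty]$, a best-case effective sample size of the set formed by a state and its trials.

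Theorem~\ref{thm:main} says that a draw of $m$ trials is worth at most a constant times $ma$ steps of a single-try Metropolis chain on a reweighted target. One single-trial proposal may be exempted from the factor $a$, but two may not, and for $m=1$ the linear dependence on $a$ is attained (Theorem~\ref{thm:sharp}). Thus a generic sampler with single-trial proposals can gain a large factor over all reweighted Metropolis chains only if at least two of its proposals are nearly antithetic. The reweighting cannot be omitted in general. For Gaussian random-walk proposals we give two settings in which it can (Theorems~\ref{thm:dim} and~\ref{thm:lc}).

The proof treats the proposals as an unknown parameter and applies a Cram\'er--Rao inequality. This viewpoint appears in \citet{greenwood1998} for Gibbs samplers and in \citet{kong2003} for Monte Carlo integration. Related optimality results concern waste recycling \citep{delmas2009}, weighted ensemble \citep{webber2020}, and simulated tempering compared with umbrella sampling \citep{madras1999}. The main difficulty here is that all the proposals must be perturbed consistently with one change of the target, although the sampler may call them at very different places. We resolve it by a vector-valued extension argument followed by the domination method of \citet{pietsch1967}, which constructs the reweighted target.

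Section~\ref{sec:setup} defines the samplers and the index. Section~\ref{sec:main} proves the comparison. Section~\ref{sec:examples} treats sharpness and Gaussian proposals, Section~\ref{sec:variants} treats the variants of MTM considered by Yang and Liu, and Section~\ref{sec:end} concludes.

\section{Generic Samplers and the Antithetic Index}\label{sec:setup}

\subsection{Notations}
The state space $\cX$ is standard Borel and carries a $\sigma$-finite measure $\lambda$ with $\pi\ll\lambda$. All functions are measurable. A \emph{proposal with $m$ trials} is a Markov kernel $Q$ from $\cX$ to $\cX^m$. The trials may be dependent, and $\bar Q$ denotes the law of a uniformly chosen one. The point $x$ and its trials $\by$ together form a \emph{pool}. Independent trials are regarded as separate draws with $m=1$.

For a finite signed measure $\zeta$ we write $\zeta\otimes Q$ for $\zeta(\dd x)Q(x,\dd\by)$ and $\Vert\zeta\Vert$ for the total mass of $|\zeta|$. The operator $\Sym$ averages over all permutations of the $m+1$ coordinates, and $F^\top$ is the image of a measure $F$ on $\cX^2$ under the swap. For a bounded function $s$ on pools, put
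\[
\bar s(x)=\int s(x,\by)\,Q(x,\dd\by),\qquad Vs(x)=\int\{s(x,\by)-\bar s(x)\}^2\,Q(x,\dd\by).
\]
A subscript $j$ on the function means that $Q_j$ is used.

For bounded $\phi$ with $\pi(\phi)=0$, the asymptotic variance of a stationary chain $A$ is $v_A(\phi)=\liminf_n n^{-1}\Var\{\sum_{t=1}^n\phi(X_t)\}$. Its Dirichlet form is $\cE_A(h)=\langle h,(I-A)h\rangle$. We use two standard facts. If $(I-A)h=\phi$ with $h$ square-integrable, the martingale decomposition gives $v_A(\phi)=\Vert h\Vert^2-\Vert Ah\Vert^2$, and so
\begin{equation}\label{eq:poisson}
v_A(\phi)+\pi(\phi^2)=2\langle\phi,h\rangle\le2\tau(A)\,\pi(\phi^2).
\end{equation}
If $U$ is $\pi$-reversible, the spectral theorem gives the following identity in $[0,\infty]$ \citep{kipnis1986}:
\begin{equation}\label{eq:kv}
v_U(\phi)+\pi(\phi^2)=2\sup_{u\text{ bounded}}\{2\pi(\phi u)-\cE_U(u)\}.
\end{equation}

\subsection{Description of the algorithms}
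Fix proposals $Q_0,\ldots,Q_J$, where $Q_j$ has $m_j$ trials and $m_0=1$. A \emph{sampler} $A$ is a Markov chain whose transitions have the form of Algorithm~\ref{alg:A}. Its state consists of $x\in\cX$ and possibly auxiliary variables. It has an invariant law $\Pi$ whose $x$-marginal is $\pi$.

\begin{algorithm}[h]
\caption{A sampler with proposals $Q_0,\ldots,Q_J$.}\label{alg:A}
\begin{algorithmic}[1]
\State Using the current state, the draws made so far in this iteration, and independent randomness, either go to Step 3 or choose an index $j$ and a point $z\in\cX$.
\State Call $Q_j$ at $z$, that is, draw a fresh $\by\sim Q_j(z,\cdot)$. Return to Step 1.
\State Choose the next state from the same information.
\end{algorithmic}
\end{algorithm}

Let $\nu_j(B)$ be the expected number of calls of $Q_j$ at points of $B$ during one stationary iteration. Put $k_j=\nu_j(\cX)$ and $k=\sum_jk_j$. We assume throughout that $k<\infty$ and that every $\nu_j\ll\lambda$.

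The competitor is Algorithm~\ref{alg:U}. It is specified by finite measures $\rho_0,\ldots,\rho_J\ll\lambda$ whose sum $\rho$ satisfies $\rho\ge\pi$. Put $\theta=\dd\pi/\dd\rho$, $c_j=\rho_j(\cX)$ and $c=\sum_jc_j$.

\begin{algorithm}[h]
\caption{Thinned Metropolis chain $U$ with weights $(\rho_j)$, started at $x$.}\label{alg:U}
\begin{algorithmic}[1]
\State Choose $j$ with probability $(\dd\rho_j/\dd\rho)(x)$ and draw one trial $y\sim\bar Q_j(x,\cdot)$.
\State Replace $x$ by $y$ according to the Metropolis--Hastings rule for target $\rho_j$ and proposal $\bar Q_j$.
\State With probability $\theta(x)$, output $x$. Otherwise return to Step 1.
\end{algorithmic}
\end{algorithm}

With one proposal and $\rho=c\pi$, this is the ordinary Metropolis--Hastings chain observed at geometric intervals of mean $c$. In general it is umbrella sampling \citep{torrie1977} followed by random thinning, as in \citet{andral2024}. Steps 1 and 2 define a $\rho$-reversible kernel $M$. By \citet{tierney1998}, its Dirichlet form in $L^2(\rho)$ is
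\begin{equation}\label{eq:D}
\cD(g)=\sum_j\cD_j(g),\qquad \cD_j(g)=\frac12\int\{g(y)-g(x)\}^2\,\dd(F_j\wedge F_j^\top),\qquad F_j=\rho_j\otimes\bar Q_j.
\end{equation}
The next lemma is proved in the Appendix.

\begin{lemma}[Thinning]\label{lem:thin}
The kernel $U$ is $\pi$-reversible, and one stationary iteration uses $\bar Q_j$ at most $c_j$ times on average. For every bounded $u$ there is a bounded $g$ with
\[
\cD(g)+\pi\{(u-g)^2\}\le\cE_U(u)\le\cD(u).
\]
\end{lemma}

\subsection{Generic samplers}
A \emph{tilt} consists of bounded symmetric functions $s_j$ on $\cX^{m_j+1}$, $0\le j\le J$, such that all the $\bar s_j$ agree $\lambda$-almost everywhere with one bounded function $f$. For small $\eps>0$, set
\begin{equation}\label{eq:tilt}
\pi^\eps(\dd x)=\frac{1+\eps f(x)}{1+\eps\pi(f)}\,\pi(\dd x),\qquad
Q_j^\eps(x,\dd\by)=\frac{1+\eps s_j(x,\by)}{1+\eps\bar s_j(x)}\,Q_j(x,\dd\by).
\end{equation}
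Then $\pi^\eps\otimes Q_j^\eps$ is $\pi\otimes Q_j$ times a symmetric function. A tilt therefore changes no Hastings ratio.

\begin{definition}\label{def:generic}
A sampler is \emph{valid along} \eqref{eq:tilt} if the following holds for all small $\eps$. When its decision rules are kept fixed and its calls are answered by the $Q_j^\eps$, it has an invariant law $\Pi^\eps$ with $x$-marginal $\pi^\eps$ and $\Vert\dd\Pi^\eps/\dd\Pi-1\Vert_\infty=O(\eps)$. An iteration that does not terminate is taken to leave the state unchanged. The sampler is \emph{generic} if it is valid along every tilt.
\end{definition}

Without auxiliary variables, the condition says only that $\pi^\eps$ is invariant. The decision rules may be designed with full knowledge of $\pi$ and the $Q_j$.

Genericity can often be checked without mentioning tilts. Suppose that there are no auxiliary variables, that each call is made at the current state or an earlier trial, and that the output is one of these points. The pools of one iteration then form a tree. Let $\mathsf T$ record this tree, with the state at each vertex and the index $j$ of each pool, but without the root or the order of the calls.

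\begin{proposition}\label{prop:tree}
Suppose that, in stationarity, the input $X$ and the output $X'$ have the same conditional law given $\mathsf T$. Then the sampler is generic.
\end{proposition}

\begin{proof}
Let $\deg(v)$ be the number of pools containing the vertex $v$. The number of calls made at $v$ is $\deg(v)$ if $v$ is the root and $\deg(v)-1$ otherwise. The likelihood ratio of a finite run under \eqref{eq:tilt}, including its initial state, is thus almost surely
\[
L=\frac1{1+\eps\pi(f)}\prod_{\text{pools}}(1+\eps s_j)\prod_v\{1+\eps f(x_v)\}^{1-\deg(v)}.
\]
This is a function of $\mathsf T$. Hence $\E\{Lh(X)\}=\E\{Lh(X')\}$ for bounded $h$. Runs that do not terminate have $X'=X$, so $\pi^\eps$ is invariant.
\end{proof}

The hypothesis is a weak form of the super-detailed balance of \citet{frenkel1996}.

\begin{example}\label{ex:generic}
(a) Consider MTM with $\ell$ trials and weights such that $\pi(\dd x)Q(x,\dd y)w(y\mid x)$ is symmetric. On acceptance, the current state $x$, the selected trial $y$, the other trials $y_i$ and the balancing trials $x_i^*$ have the law
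\[
\frac{\ell\,\pi(\dd x)Q(x,\dd y)\,w(y\mid x)\prod_{i<\ell}Q(x,\dd y_i)Q(y,\dd x_i^*)}
{\max\{w(y\mid x)+\sum_{i<\ell}w(y_i\mid x),\ w(x\mid y)+\sum_{i<\ell}w(x_i^*\mid y)\}}.
\]
Exchanging $(x,(y_i))$ with $(y,(x_i^*))$ changes neither this law nor $\mathsf T$. So MTM is generic.

(b) Compositions and fixed mixtures of generic samplers without auxiliary variables are generic.

(c) Parallel tempering with Metropolis--Hastings updates is generic. Multiplying the target of every replica by $1+\eps f$ preserves all the acceptance probabilities, including those of the swaps.

(d) If all $m_j=1$, then $U$ is generic. Multiplying $\pi$ and every $\rho_j$ by the same factor $\dd\pi^\eps/\dd\pi$ preserves all the decision probabilities in Algorithm~\ref{alg:U}.
\end{example}

\subsection{The antithetic index}
\begin{definition}
The \emph{antithetic index} of a proposal $Q$ is
\[
a(Q)=\sup_\zeta\frac{\Vert\zeta\Vert^2}{\Vert\Sym(\zeta\otimes Q)\Vert^2}\in[1,\infty],
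\]
where $\zeta$ ranges over nonzero finite signed measures with $\zeta\ll\lambda$.
\end{definition}

Suppose that $\mu\otimes Q$ is exchangeable for a $\sigma$-finite measure $\mu$ equivalent to $\lambda$. Taking $\zeta=g\mu$ gives
\begin{equation}\label{eq:index}
a(Q)^{1/2}=\sup_g\frac{\int|g|\,\dd\mu}{\int\bigl|\frac1{m+1}\sum_{i=0}^mg(x_i)\bigr|\,\dd(\mu\otimes Q)}.
\end{equation}
So $a(Q)$ is large exactly when some function nearly cancels over the pool. For $m=1$, $a(Q)^{-1/2}$ is the bipartiteness ratio of \citet{trevisan2012}, and the next statement is the easy half of his inequality.

\begin{proposition}\label{prop:index}
Let $m=1$ and let $Q$ be reversible for a $\sigma$-finite measure $\mu$ equivalent to $\lambda$. If its spectrum lies in $[-\varrho,1]$ with $\varrho<1$, then $a(Q)\le4/(1-\varrho)^2$. In particular, $a(Q)\le4$ if $Q$ is a positive operator.
\end{proposition}

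\begin{proof}
Let $g_t=\operatorname{sign}(g)\mathbf 1\{|g|>t\}$ for $t>0$. Since $g_t$ takes values in $\{0,\pm1\}$,
\[
\int|g_t(x)+g_t(y)|\,\dd(\mu\otimes Q)\ge\frac12\int\{g_t(x)+g_t(y)\}^2\,\dd(\mu\otimes Q)\ge(1-\varrho)\int|g_t|\,\dd\mu.
\]
Integrate over $t$, using $\int_0^\infty|g_t(x)+g_t(y)|\,\dd t=|g(x)+g(y)|$, and apply \eqref{eq:index}.
\end{proof}

Gaussian random walks, independence proposals and Gibbs updates of $\mu$ are all positive.

\section{Information Bound and Algorithmic Comparison}\label{sec:main}

\subsection{An information inequality}
A sampler that stays exact must follow a change of the target, and it can detect that change only through its calls.

\begin{lemma}[Information]\label{lem:info}
Let $s_0,\ldots,s_J$ and $f$ be any bounded functions such that $A$ is valid along \eqref{eq:tilt}. For bounded $\phi$ with $\pi(\phi)=0$,
\[
v_A(\phi)\ge2\pi(\phi f)-\mathcal I,\qquad \mathcal I=\sum_j\nu_j(Vs_j).
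\]
\end{lemma}

\begin{proof}
Run $n$ stationary iterations. Write $\E$ and $\E^\eps$ for expectation in the original and the tilted problem, and let $L$ be the likelihood ratio of the run. Then $\log L$ is the sum of an initial term and one uniformly bounded term for each call.

The initial ratio has mean one and is $1+O(\eps)$. It therefore contributes at most $C\eps^2$ to $-\E\log L$, with $C$ independent of $n$. Given the past, a call of $Q_j$ at $z$ contributes
\[
-\int\log\frac{1+\eps s_j(z,\by)}{1+\eps\bar s_j(z)}\,Q_j(z,\dd\by)=\frac{\eps^2}2Vs_j(z)+O(\eps^3),
\]
uniformly in $z$. The expected number of calls is finite, so for fixed $n$,
\[
-\E\log L\le C\eps^2+\tfrac12n\mathcal I\eps^2+O(\eps^3).
\]

Let $S=\sum_{t=1}^n\phi(X_t)$ and $G=1-\eps S$, which is positive for small $\eps$. By Jensen's inequality,
\[
\E\log G+\E\log L\le\log\E(GL)\le\log\E^\eps G\le-\eps\,\E^\eps S.
\]
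Here $\E\log G=-\frac12\eps^2\E S^2+O(\eps^3)$ and $\E^\eps S=n\pi^\eps(\phi)=n\eps\pi(\phi f)+O(\eps^2)$. Dividing by $\eps^2$ and letting $\eps\to0$ gives
\[
\E S^2+n\mathcal I+2C\ge2n\pi(\phi f).
\]
Divide by $n$ and let $n\to\infty$.
\end{proof}

\subsection{Construction of tilts}
We need tilts that move the target in a given direction $g$ and carry little information. The first step does this approximately for one proposal. The average used below also appears in the waste-recycling variance of \citet{delmas2009}, and the last step of the proof is the domination argument of \citet{pozza2024}.

\begin{lemma}[Averaging]\label{lem:avg}
Let $Q$ have $m$ trials, let $\omega$ be a finite measure, and put $F=m\omega\otimes\bar Q$. For bounded $g$ there is a bounded symmetric $t$ with
\[
\omega(Vt)+\omega\{(g-\bar t)^2\}\le\frac12\int\{g(y)-g(x)\}^2\,\dd(F\wedge F^\top).
\]
\end{lemma}

\begin{proof}
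By homogeneity, take $\omega$ to be a probability. Let $(X_0,\ldots,X_m)\sim\omega\otimes Q$, and let $t$ be the conditional mean of $g(X_0)$ given the unordered pool. Let $X'$ be a conditionally independent copy of $X_0$ given that pool. The left side equals
\[
\E\{t-g(X_0)\}^2=\tfrac12\E\{g(X')-g(X_0)\}^2.
\]
Since $X'$ is one of the $X_i$, the law of $(X_0,X')$ is at most $F$ off the diagonal. This law is symmetric, so it is at most $F\wedge F^\top$ there.
\end{proof}

The errors $g-\bar t$ differ from one proposal to another, so these averages do not yet form a tilt. The next lemma bounds the information needed to correct them. The point is that one measure $\eta$, of controlled mass, works for all errors at once. Its proof is in the Appendix.

\begin{lemma}[Correction]\label{lem:corr}
Let $a(Q)<\infty$ and let $\nu\ll\lambda$ be a finite measure. There is a measure $\eta\ll\lambda$ with $\eta(\cX)\le a(Q)\nu(\cX)$ such that, for every bounded $e$,
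\[
\inf\Bigl\{\int q^2\,\dd(\nu\otimes Q):\ q\text{ bounded and symmetric},\ \bar q=e\ \ \lambda\text{-a.e.}\Bigr\}\le\eta(e^2).
\]
\end{lemma}

\subsection{Comparison with the thinned Metropolis chain}
We can now state the main result. It places no condition on the index of $Q_0$.

\begin{theorem}\label{thm:main}
Let $A$ be a generic sampler with proposals $Q_0,\ldots,Q_J$, where $m_0=1$ and $a_j=a(Q_j)<\infty$ for $j\ge1$. There is a thinned Metropolis chain $U$, as in Algorithm~\ref{alg:U}, with
\begin{equation}\label{eq:cost}
c_0\le1+k_0+2\sum_{j\ge1}a_jk_j,\qquad c_j\le2m_j(1+a_j)k_j\quad(j\ge1),
\end{equation}
and with the following properties.
\begin{enumerate}
\item[(i)] $\tau(U)\le4\tau(A)$.
\item[(ii)] $v_U(\phi)+\pi(\phi^2)\le4\{v_A(\phi)+\pi(\phi^2)\}$ for every bounded $\phi$ with $\pi(\phi)=0$.
\item[(iii)] If $A$ has no auxiliary variables, then $\cE_A(h)\le4\cE_U(h)$ for every $h\in L^2(\pi)$.
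\end{enumerate}
In particular, the total cost of $U$ satisfies $c\le1+k_0+6\sum_{j\ge1}m_ja_jk_j$.
\end{theorem}

\begin{proof}
\textbf{The chain.} For $j\ge1$, let $\eta_j$ be given by Lemma~\ref{lem:corr} for $Q_j$ and $\nu_j$. Define
\[
\omega_0=\pi+\nu_0+2\sum_{j\ge1}\eta_j,\qquad \omega_j=2(\nu_j+\eta_j)\quad(j\ge1),\qquad \rho_j=m_j\omega_j.
\]
Then $\rho\ge\pi$ and \eqref{eq:cost} holds. The bound on $c$ follows because $a_j\ge1$.

\textbf{The tilt.} Fix a bounded $u$ and $\delta>0$, and take $g$ from Lemma~\ref{lem:thin}. Apply Lemma~\ref{lem:avg} to $Q_j$, $\omega_j$ and $g$. This gives functions $t_j$ and $e_j=g-\bar t_j$ with
\begin{equation}\label{eq:local}
\omega_j(Vt_j)+\omega_j(e_j^2)\le\cD_j(g),\qquad0\le j\le J.
\end{equation}
For $j\ge1$, Lemma~\ref{lem:corr} gives a bounded symmetric $q_j$ with
\[
\bar q_j=e_j-e_0\quad\lambda\text{-a.e.},\qquad \nu_j(Vq_j)\le\eta_j\{(e_j-e_0)^2\}+\delta.
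\]
Put $s_0=t_0$ and $s_j=t_j+q_j$ for $j\ge1$. Every $\bar s_j$ equals $f=g-e_0$ almost everywhere, so this is a tilt.

\textbf{Its information.} For $j\ge1$, \eqref{eq:local} and the definition of $\omega_j$ give
\begin{align*}
\nu_j(Vs_j)&\le2\nu_j(Vt_j)+4\eta_j(e_j^2)+4\eta_j(e_0^2)+2\delta\\
&\le2\cD_j(g)+4\eta_j(e_0^2)+2\delta.
\end{align*}
For $j=0$ they give
\[
\nu_0(Vt_0)+2\pi(e_0^2)+4\sum_{j\ge1}\eta_j(e_0^2)\le2\cD_0(g).
\]
Also $(u-f)^2\le2(u-g)^2+2e_0^2$. Adding these bounds and using Lemma~\ref{lem:thin},
\[
\mathcal I+\pi\{(u-f)^2\}\le2\cD(g)+2\pi\{(u-g)^2\}+2J\delta\le2\cE_U(u)+2J\delta.
\]
Now apply Lemma~\ref{lem:info} and the inequality $2\phi(u-f)\le\phi^2+(u-f)^2$, and let $\delta\to0$. For all bounded $u$ and all bounded centered $\phi$, we obtain
\begin{equation}\label{eq:master}
v_A(\phi)+\pi(\phi^2)\ge2\pi(\phi u)-2\cE_U(u).
\end{equation}

\textbf{Conclusions.} For (i), assume $\tau(A)<\infty$ and take $u=2\tau(A)\phi$. Then \eqref{eq:poisson} and \eqref{eq:master} give $\pi(\phi^2)\le4\tau(A)\cE_U(\phi)$. This extends to all centered $\phi\in L^2(\pi)$ by density, and $U$ is reversible, so (i) follows.

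For (ii), take the supremum over $u$ in \eqref{eq:master} and use \eqref{eq:kv}.

For (iii), let $h$ be bounded, and take $\phi=(I-A)h$ and $u=2h$. By \eqref{eq:poisson}, inequality \eqref{eq:master} reads $2\cE_A(h)\ge4\cE_A(h)-8\cE_U(h)$. Density completes the proof.
\end{proof}

\begin{remark}[Independent trials]\label{rem:indep}
Suppose that all the proposals have one trial and are reversible and positive, as in Proposition~\ref{prop:index}. Number them from $1$, and let $Q_0$ be the identity kernel, which requires no draw. Then $c_j\le10k_j$ for every $j\ge1$. So $U$ uses each proposal at most ten times as often as $A$ does, and has at most four times its relaxation time. These constants do not depend on the target, the number of proposals or the depth of the trees.
\end{remark}

\section{Illustrations}\label{sec:examples}

\subsection{Discrete examples}
We first show that the antithetic index gives the right order of the gain. The construction is a noisy version of the persistent walk of \citet{diaconis2000}.

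\begin{theorem}\label{thm:sharp}
Let $b$ be a positive multiple of $8$. On some finite state space there are three symmetric single-trial proposals with $a(Q_0)\le4$ and $a(Q_1)=a(Q_2)=b^2$, and a reversible generic sampler $A$, such that
\[
\frac{b^2}{5000}\le\frac{\inf_Uc\,\tau(U)}{k\,\tau(A)}\le24b^2.
\]
The infimum is over all thinned Metropolis chains with these proposals.
\end{theorem}

\begin{proof}
\textbf{The proposals.} Let $\pi$ be uniform on $\mathbb Z_{2L}\times\{1,\ldots,b\}$, with $L$ large. The $i$-th \emph{cell} is $\{2i,2i+1\}\times\{1,\ldots,b\}$. Let $Q_0$ draw uniformly from the current cell. It is positive, so $a(Q_0)\le4$.

Let $\iota_1$ exchange $2i$ with $2i+1$, and let $\iota_2$ exchange $2i+1$ with $2i+2$, for all $i$. For $j=1,2$, the proposal $Q_j$ at $(x,z)$ draws $z'=z\pm1$ with equal probabilities. It returns $(\iota_jx,z')$ if $1\le z'\le b$, and $(x,z)$ otherwise.

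Each connected component of $Q_j$ is a path of $b$ vertices with a loop at both ends. On one component, with counting measure, the denominator in \eqref{eq:index} is
\[
\frac12\Bigl\{|g(1)|+\sum_{z<b}|g(z)+g(z+1)|+|g(b)|\Bigr\}\ge\max_z|g(z)|\ge\frac1b\sum_z|g(z)|.
\]
The first inequality is the triangle inequality, applied from each end of the path. Equality holds throughout for $g(z)=(-1)^z$. Hence $a(Q_j)=b^2$.

\textbf{The sampler.} Put $n=b^2/64$. Choose $N=1$ or $N=n$ with equal probabilities. Apply $Q_0$, then the pair $Q_1,Q_2$ a total of $N$ times, then $Q_0$ again, accepting every move. Each $Q_j^\eps$ is $\pi^\eps$-reversible, so this sampler is generic. Its cost is $k=n+3\le4n$.

The cell index performs a random walk whose increment $\Delta$, viewed in $\mathbb Z$, has a bounded law not depending on $L$. This law is symmetric because $x\mapsto1-x$ preserves both matchings. So $A$ is reversible, with eigenvalues $0$ and $\E\cos(l\vartheta\Delta)$ for $l\in\mathbb Z_L$, where $\vartheta=2\pi/L$.

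After the first call, $z\in(b/4,3b/4]$ with probability $1/2$. By Kolmogorov's inequality, a simple random walk reaches distance $b/4$ within $2n$ steps with probability at most $32n/b^2=1/2$. Thus, given $N$, no loop is used with probability at least $1/4$. In that case $x$ moves $2N$ steps in one direction and $|\Delta|=N$. It follows that $\E\Delta^2\ge n^2/8$ and $\mathbb P(|\Delta|=1)>0$.

The function $1-\E\cos(t\Delta)$ is therefore positive on $(0,\pi]$, and it is asymptotic to $t^2\E\Delta^2/2$ at zero. As $L\to\infty$,
\[
k\,\tau(A)\le\{1+o(1)\}\,4n\cdot\frac{16}{n^2\vartheta^2}=\{1+o(1)\}\frac{4096}{b^2\vartheta^2}.
\]

\textbf{The competitors.} Let $u=\cos(\vartheta i)$ on the $i$-th cell. Then $\Var_\pi u=1/2$, and each proposal changes $u$ by at most $\vartheta$. By Lemma~\ref{lem:thin}, every $U$ has $\cE_U(u)\le c\vartheta^2/2$, and so $c\,\tau(U)\ge\vartheta^{-2}$. This proves the lower bound for large $L$. The upper bound follows from Theorem~\ref{thm:main}, which gives $c\le6b^2k$ here.
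\end{proof}

Letting $b\to\infty$ shows that the exemption in Theorem~\ref{thm:main} cannot be extended to two proposals.

\begin{example}[Reweighting is necessary]\label{ex:barrier}
Let $\pi\propto(1,\delta,1)$ on a path of three points, with $\delta<1$. Let $Q$ be the symmetric nearest-neighbor walk with holding at the ends. The test function $(1,0,-1)$ shows that Metropolis--Hastings has relaxation time at least $2/\delta$. Algorithm~\ref{alg:U} with $\rho$ equal to counting measure is generic and costs at most three draws. By Lemma~\ref{lem:thin}, its relaxation time stays bounded as $\delta\to0$. So generic samplers can move between modes far faster than the chain that targets $\pi$ itself.
\end{example}

\subsection{Multivariate Gaussian and log-concave targets}
In this subsection $\lambda$ is Lebesgue measure on $\R^d$. The next theorem allows the step size to be chosen adaptively at every call. Its proof counts each move in one direction only, a device used by \citet{caracciolo1994}.

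\begin{theorem}\label{thm:dim}
Let $A$ be a generic sampler whose proposals are $\mathcal N(x,\sigma_j^2I_d)$ for any finite set of step sizes. For every target density,
\[
k\,\tau(A)\ge d/960.
\]
For $\pi=\mathcal N(0,\operatorname{diag}(\kappa,1,\ldots,1))$ with $\kappa\ge1$,
\[
k\,\tau(A)\ge d\min(\kappa,d)/3840.
\]
\end{theorem}

\begin{proof}
Fix an origin and a unit vector $e$, and let $u(x)=e\cdot x/|x|$. For $x\ne0$, let $y=x+\sigma\xi$ with $\xi$ standard normal, and put $\xi_*=-\xi\cdot x/|x|$. On the event $|y|\le|x|$ we have
\[
\sigma|\xi|^2\le2|x|\xi_*,\qquad0\le|x|-|y|\le\sigma\xi_*.
\]
On this event, therefore,
\[
|u(y)-u(x)|\le\frac{|e\cdot(y-x)|+|x|-|y|}{|x|}\le\frac{2\xi_*(|e\cdot\xi|+\xi_*)}{|\xi|^2}.
\]
The projection of $\xi/|\xi|$ on any unit vector has fourth moment $3/\{d(d+2)\}$. The event also forces $\xi_*\ge0$. H\"older's inequality and the symmetry $\xi\mapsto-\xi$ thus give, for all $x\ne0$ and all $\sigma$,
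\[
\E\bigl[\{u(y)-u(x)\}^2;\ |y|\le|x|\bigr]\le24/d^2.
\]

Take $U$ as in Remark~\ref{rem:indep}. The measure $F_j\wedge F_j^\top$ is symmetric and at most $F_j$, so \eqref{eq:D} gives $\cD_j(u)\le24c_j/d^2$ for $j\ge1$. Also $\cD_0=0$. Hence $\cE_U(u)\le240k/d^2$, and Theorem~\ref{thm:main}(i) yields
\[
k\,\tau(A)\ge d^2\Var_\pi(u)/960.
\]

For a general target, place the origin at a minimizer of $z\mapsto\int(|x-z|-|x|)\,\pi(\dd x)$. The first-order condition says that $x/|x|$ has mean zero. One of its coordinates then has variance at least $1/d$.

For the Gaussian target, let $e$ be the first coordinate vector and put $W=\sum_{i\ge2}\xi_i^2$. By the Cauchy--Schwarz inequality,
\[
\Var_\pi u=\E\frac{\kappa\xi_1^2}{\kappa\xi_1^2+W}\ge\frac{\kappa(\E\xi_1^2)^2}{\E\{\xi_1^2(\kappa\xi_1^2+W)\}}=\frac\kappa{3\kappa+d-1}\ge\frac{\min(\kappa,d)}{4d}.\qedhere
\]
\end{proof}

\citet[Theorem~1]{andrieu2024} prove that suitably scaled random-walk Metropolis has relaxation time $O(\kappa d)$ whenever the negative log-density is strongly convex and smooth with condition number $\kappa$. For $\kappa\le d$, no generic sampler with these proposals can improve this worst-case order.

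With a single step size, we can compare with the unweighted chain on each log-concave target. The proof is in the Appendix.

\begin{theorem}\label{thm:lc}
Let $\pi$ be a log-concave density, and let $P$ be the Metropolis--Hastings kernel with proposal $\mathcal N(x,\sigma^2I_d)$. Suppose that its acceptance probability is at least $\alpha>0$ from every point of positive density. Then every generic sampler with this proposal satisfies
\[
\tau(P)\le C\alpha^{-4}\max\{1,k\,\tau(A)\},
\]
where $C$ is a universal constant.
\end{theorem}

\section{Variants of Multiple-Try Metropolis}\label{sec:variants}

\subsection{Correlated multiple trials}
Consider the generalized MTM of \citet{yang2023} with a common weight function and $\ell\ge2$ exchangeable trials of joint law $p(x,\dd\by)$. Assume that $\pi$ and the marginal proposal $p_1$ have positive densities. The balancing trials are drawn conditionally on one trial, so we pass to the space of pairs $(x,y)$, with target $\pi\otimes p_1$. There we use three proposals:
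\begin{itemize}
\item $Q_0$ maps $(x,y)$ to $(y,x)$;
\item $Q_1$ redraws $y$ from $p_1(x,\cdot)$;
\item $Q_2$ returns $(x,y_2),\ldots,(x,y_\ell)$, drawn from $p(x,\cdot\mid y_1=y)$.
\end{itemize}

The algorithm first applies $Q_1$, which is a generic step. It then calls $Q_2$, selects a member of the pool by weight, applies $Q_0$ to it, and calls $Q_2$ again. On acceptance, let it output a uniform member of the second pool. The $x$-component follows the generalized MTM. Given the two pools and the two selected members, the input is uniform on the first pool and the output is uniform on the second. The symmetry in Example~\ref{ex:generic}(a) therefore holds, with conditional laws in place of the products. By Proposition~\ref{prop:tree}, the sampler is generic.

The reversal $Q_0$ is the exempt proposal, and $a(Q_1)\le4$. Applying \eqref{eq:index} at each fixed $x$ gives
\[
a(Q_2)\le\sup_x\sup_g\left(\frac{\E|g(Y_1)|}{\E\bigl|\ell^{-1}\sum_{i=1}^\ell g(Y_i)\bigr|}\right)^2,\qquad(Y_1,\ldots,Y_\ell)\sim p(x,\cdot).
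\]
Theorem~\ref{thm:main} covers every generic sampler built from these three operations, with the competitor running on the space of pairs. For fixed $\ell$, a large gain thus requires the trials to form a nearly exact quadrature rule for some function. For exact antithetic pairs and stratified samples the index is infinite, and the theorem imposes no limit.

\subsection{MTM-IS and partial MTM-IS}
MTM-IS and its partial version use one further property of the proposals. There is a reference law $p=\lambda$ with $\pi\propto wp$, and each $Q_j$, $j\ge1$, redraws the state from $p$ given some statistic of it. In partial MTM-IS, one proposal redraws the whole state and another redraws only the cheap part. These samplers need not be generic. Their decisions depend only on $w$, however, and they are exact for every $p$, so they satisfy the following hypothesis.

\begin{proposition}\label{prop:partial}
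In this setting, let $A$ have no auxiliary variables. Suppose that, for every bounded $f$ and small $\eps$, it preserves $\pi^\eps\propto(1+\eps f)\pi$ when its calls are answered by the conditional laws of $p^\eps\propto(1+\eps f)p$. Then (i)--(iii) of Theorem~\ref{thm:main} hold with $2$ in place of $4$, with $Q_0$ the identity and with $c_j=k_j$ for all $j\ge1$.
\end{proposition}

\begin{proof}
Take $\rho_0=\pi$ and $\rho_j=\nu_jQ_j$. The measure $\rho_j\otimes Q_j$ describes two conditionally independent draws from $Q_j(x,\cdot)$, integrated against $\nu_j(\dd x)$. It is symmetric, so
\[
\cD_j(f)=\int\Var_{Q_j(x,\cdot)}(f)\,\nu_j(\dd x).
\]
The conditional laws of $p^\eps$ have the form \eqref{eq:tilt} with $s_j(x,y)=f(y)$. Lemma~\ref{lem:info} therefore gives $v_A(\phi)\ge2\pi(\phi f)-\cD(f)$. Taking $f=g$ from Lemma~\ref{lem:thin} yields
\[
v_A(\phi)+\pi(\phi^2)\ge2\pi(\phi u)-\cE_U(u).
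\]
The conclusions follow as they did from \eqref{eq:master}.
\end{proof}

Partial MTM-IS thus has a single-try competitor that uses no more expensive draws and no more cheap draws, and has at most twice its relaxation time.

\section{Concluding Remarks}\label{sec:end}
We have compared generic samplers with single-try Metropolis chains that are reweighted and thinned. Independent trials from positive reversible proposals gain at most a constant factor, however they are arranged. For general single-trial proposals, the largest possible gain has the order of the second largest antithetic index. This gives a precise form to the suggestion of \citet{yang2023} that useful trials should be over-dispersed.

The comparison has limits. We count proposal draws, and the weights $\rho_j$ are obtained by an existence argument, so $U$ is a benchmark that may be hard to implement. The results concern relaxation times and asymptotic variances, and do not compare total variation mixing from a fixed starting point. We have not optimized the constants, and we do not know whether the factor $m_j$ in \eqref{eq:cost} is needed for large correlated pools.

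\appendix
\section{Detailed Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Regard $\theta$ and $\theta'=1-\theta$ as multiplication operators. Then $U=\sum_{n\ge0}(M\theta')^nM\theta$. In a stationary iteration, the points from which a step is taken have the expected occupation measure $\sum_{n\ge0}\pi(M\theta')^n$. Since $\pi+\rho M\theta'=\rho$, induction shows that every partial sum is at most $\rho$. Hence the iteration ends almost surely and uses $\bar Q_j$ at most $c_j$ times on average. Each operator $\theta(M\theta')^nM\theta$ is self-adjoint in $L^2(\rho)$, so $U$ is reversible for $\pi=\theta\rho$.

Let $g=\sum_{n\ge0}(\theta'M)^n\theta u$. This is the mean of $u$ at the first retained state when the initial state may also be retained, so $|g|\le\Vert u\Vert_\infty$. We have $g=\theta u+\theta'Mg$ and $Mg=Uu$. Consequently,
\[
g-Mg=\theta(u-Uu),\qquad u-g=\theta'(u-Uu).
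\]
The first identity gives $\cD(g)=\pi\{g(u-Uu)\}$. With the second, it gives
\[
\cE_U(u)=\cD(g)+\pi\{(u-g)(u-Uu)\}\ge\cD(g)+\pi\{(u-g)^2\}.
\]
The first identity also gives $\cE_U(u)=\rho\{u(g-Mg)\}$. By the Cauchy--Schwarz inequality for $\cD$,
\[
\cE_U(u)^2\le\cD(u)\cD(g)\le\cD(u)\cE_U(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
The statement depends on $\lambda$ only through its null sets, so we take $\lambda$ to be a probability. Write $a=a(Q)$, $K=a\nu(\cX)$ and $\Lambda=\Sym(\lambda\otimes Q)$. Let $H(e)$ be the infimum in the lemma.

\medskip\noindent\textbf{Step 1.} We show that for every $\R^n$-valued $e$ with Euclidean norm $|e|\le1$, there is a symmetric $\R^n$-valued $q$ with $|q|\le\sqrt a$ and $\bar q=e$ almost everywhere.

For $g\in L^1(\lambda)$, let $Tg$ be the density of $\Sym(g\lambda\otimes Q)$ with respect to $\Lambda$. By the definition of $a$,
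\begin{equation}\label{eq:L1}
\int|g|\,\dd\lambda\le\sqrt a\int|Tg|\,\dd\Lambda.
\end{equation}
This also holds for $\R^n$-valued $g$, with $T$ acting on each coordinate. To see this, apply \eqref{eq:L1} to $g\cdot\xi$ and average over a standard normal $\xi\in\R^n$.

Hence $Tg\mapsto\int g\cdot e\,\dd\lambda$ is a well-defined linear functional of norm at most $\sqrt a$ on a subspace of $L^1(\Lambda;\R^n)$. By the Hahn--Banach theorem it is represented by a function $q$ with $|q|\le\sqrt a$. Since $Tg$ and $\Lambda$ are symmetric, we may symmetrize $q$. Then, for all $g$,
\[
\int g\cdot e\,\dd\lambda=\int Tg\cdot q\,\dd\Lambda=\int g\cdot\bar q\,\dd\lambda,
\]
which proves the claim. It follows that $\sqrt H$ is a finite seminorm on $L^\infty(\lambda)$, and that
\begin{equation}\label{eq:summing}
\sum_{i=1}^nH(e_i)\le K\Bigl\Vert\sum_{i=1}^ne_i^2\Bigr\Vert_\infty
\end{equation}
for all bounded scalar functions $e_1,\ldots,e_n$.

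\medskip\noindent\textbf{Step 2.} We apply Pietsch's separation argument. The functions $\sum_i\{H(e_i)-Ke_i^2\}$ form a convex cone in $L^\infty(\lambda)$. By \eqref{eq:summing}, it is disjoint from the open convex cone of functions with positive essential infimum. Separating the two cones gives a positive linear functional that is nonpositive on the first cone and takes the value one at the constant function $1$. Let $\Psi$ be $K$ times this functional. Then
\[
\Psi(1)=K,\qquad H(e)\le\Psi(e^2)\quad\text{for all bounded }e.
\]

\medskip\noindent\textbf{Step 3.} It remains to replace $\Psi$ by a measure. By the decomposition of \citet{yosida1952}, $\Psi=\eta+\Psi_0$, where $\eta\ll\lambda$ is a finite measure and $\Psi_0$ is a positive functional that vanishes on the indicators of an increasing sequence of sets $E_n$ with $\lambda(E_n)\to1$. Thus $\eta(\cX)\le K$, and
\[
H(e\mathbf 1_{E_n})\le\eta(e^2)\quad\text{for all }n.
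\]

Fix $e$ with $|e|\le1$. By Step 1 there are symmetric $q_n$ with $|q_n|\le\sqrt a$ and $\bar q_n=e\mathbf 1_{E_n^c}$. A subsequence converges weakly in $L^2(\Lambda)$ to a bounded symmetric $q_\infty$. On symmetric functions, the map $q\mapsto\bar q$ is a contraction from $L^2(\Lambda)$ to $L^2(\lambda)$. Therefore $\bar q_\infty=0$.

By Mazur's lemma, a sequence of finite convex combinations $\sum_n\gamma_n(q_n-q_\infty)$ tends to zero in $L^2(\Lambda)$. These functions are uniformly bounded and $\nu\otimes Q\ll\Lambda$, so they also tend to zero in $L^2(\nu\otimes Q)$. Hence $H(\sum_n\gamma_ne\mathbf 1_{E_n^c})$ can be made arbitrarily small. Finally,
\[
\sqrt{H(e)}\le\sum_n\gamma_n\sqrt{H(e\mathbf 1_{E_n})}+\sqrt{H\Bigl(\sum_n\gamma_ne\mathbf 1_{E_n^c}\Bigr)},
\]
which gives $H(e)\le\eta(e^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
Let $\psi$ be the Cheeger constant of $\pi$, the largest number such that every Borel set $B$ has Minkowski boundary measure at least $\psi\min\{\pi(B),\pi(B^c)\}$. \citet{milman2009} proved that, for log-concave $\pi$, the supremum of $\pi|f-\pi(f)|$ over $1$-Lipschitz $f$ is at least $C_1^{-1}\psi^{-1}$, with $C_1$ universal. By truncation, the supremum may be restricted to bounded $f$.

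\medskip\noindent\textbf{Step 1.} Let $f$ be bounded, centered and $1$-Lipschitz. With $\xi$ standard normal, put
\[
s(x,y)=f(x)+f(y)-\E f\Bigl(\frac{x+y}2+\frac{\sqrt3}2\sigma\xi\Bigr).
\]
This function is bounded and symmetric, and $\bar s=f$. It is $\frac32$-Lipschitz in $y$, so the Gaussian Poincar\'e inequality gives $Vs\le9\sigma^2/4$. Apply Lemma~\ref{lem:info} with $\phi=f$ to the best multiple of this tilt. We get
\[
v_A(f)\ge\frac{4\pi(f^2)^2}{9\sigma^2k}.
\]
By \eqref{eq:poisson}, $k\,\tau(A)\ge2\pi(f^2)/(9\sigma^2)$. Milman's theorem now gives
\begin{equation}\label{eq:lcA}
k\,\tau(A)\ge\frac2{9C_1^2\sigma^2\psi^2}.
\end{equation}

\medskip\noindent\textbf{Step 2.} We bound $\tau(P)$ by the usual conductance argument; see \citet{andrieu2024}. Suppose that $|x-y|\le\alpha\sigma$ and $\pi(x)\ge\pi(y)>0$. The proposals from $x$ and $y$ are within $\alpha/2$ in total variation, and each point is accepted from $y$ with at least the probability that it is accepted from $x$. Hence $P(x,B)$ and $P(y,B)$ differ by at most $1-\alpha/2$ for every $B$.

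Let $\pi(B)\le1/2$. Within the set of positive density, define
\[
B_1=\{x\in B:P(x,B^c)<\alpha/4\},\qquad B_2=\{x\notin B:P(x,B)<\alpha/4\},
\]
and let $B_3$ be the complement of their union. The sets $B_1$ and $B_2$ are at distance at least $\alpha\sigma$. Integrating the isoperimetric inequality over neighborhoods of $B_1$ gives
\[
\pi(B_3)\ge\alpha\sigma\psi\min\{\pi(B_1),\pi(B_2)\}.
\]
If this minimum is less than $\pi(B)/2$, then $\pi(B_3)\ge\pi(B)/2$ directly. In both cases, reversibility gives
\[
\int_BP(x,B^c)\,\pi(\dd x)\ge\frac\alpha8\pi(B_3)\ge\frac{\alpha^2}{16}\min(1,\sigma\psi)\,\pi(B).
\]
The spectral gap is at least half the squared conductance \citep{lawler1988}. Hence $\tau(P)\le512\alpha^{-4}\max\{1,(\sigma\psi)^{-2}\}$, and \eqref{eq:lcA} completes the proof.
\end{proof}

\end{document}
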